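# Quantum Message Passing with an Unknown Eigen List

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a decoder for a group-covariant pure-state channel (PSC) over a finite abelian group $\mathcal G$ needs to know the channel's eigen list. In the framework of Mandal and Pfister, every equality-factor unitary is built from that list. We assume that all $n$ symbols pass through the same PSC in canonical form, and that the decoder knows the code but not the list.

For every code, we construct one decoder whose error probability is at most $C(P^*)^{\kappa}$, where $P^*$ is the optimal error probability when the list is known. This holds for the codeword and for every function of it, provided that the channel has no zero eigenvalue and no orthogonal outputs. The constants $C,\kappa>0$ are uniform on compact sets of such channels and depend on neither the code nor $n$. For group codes, the excess block error, averaged uniformly over all eigen lists, tends to zero uniformly in the code.

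On tree factor graphs, this decoder is realized by quantum message passing with $O(\log n)$ additional qubits per message for fixed $\mathcal G$. We also show that $\kappa$ cannot in general exceed $1/2$, that orthogonal outputs can defeat the first bound, and that the average over all lists cannot be replaced by a supremum.

## 1 Introduction

Belief propagation with quantum messages (BPQM) decodes a classical code by coherently combining channel outputs along a factor graph. Renes introduced it for binary PSCs [1], and Piveteau and Renes established efficient optimal decoding for trees and trellises [2], [3]. Mandal and Pfister extended it to cyclic alphabets [4] and then to finite abelian groups [5], describing each channel by the eigenvalues of its Gram matrix. Vanishing block error for random LDPC codes was proved in [6].

These decoders are designed for a known channel. As observed in [5], the check-factor unitary is determined by the group, whereas the equality-factor unitary uses the incoming eigen lists. Estimating the list does not by itself remove this dependence. From $n$ outputs one obtains an estimate $\nu$ of the normalized list $\mu$ with error of order $n^{-1/2}$. At this accuracy, the true and presumed codeword states have overlap $(\sum_\chi\sqrt{\mu_\chi\nu_\chi})^n$, which stays away from one. Optimality for $\nu$ says nothing about how a decoder acts outside the span of the presumed states.

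Universal decoding is usually studied together with the choice of code. Classical guarantees concern random ensembles or codes selected from them [7]. For classical-quantum channels, universal and compound codes were constructed in [8], [9], and Watanabe, Hayashi, Matsuura and Cheng showed that universality can lower the error exponent [10]. Discrimination of two coherent-state signals with an uncertain amplitude was studied in [11]. We know of no earlier guarantee comparing a channel-independent quantum decoder with the optimal decoder for an arbitrary prescribed code.

In this work, we prove such a guarantee for the canonical PSCs of [5]. We call a decoder *blind* if it does not depend on the eigen list. The main idea is that the equality-factor rule produces an open set of channels that are all better than the true one. A code that is reliable on the true channel is reliable on this whole set. Analytic continuation then controls the perturbations that a blind decoder must tolerate, including those toward worse channels.

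There are four contributions.

1. We give exact message updates that do not use the eigen list (Theorem 4).
2. We prove the bound $C(P^*)^\kappa$ for every code, on channels with no zero eigenvalue and no orthogonal outputs (Theorem 9(a)).
3. We show that, for group codes, the average cost in block error of not knowing the list vanishes (Theorem 9(b),(c)).
4. We exhibit three limits that apply to every blind decoder (Section 6).

Two ingredients are borrowed. Smoothed measurement of a type comes from universal quantum compression [12], [13], and the type register in our messages follows the compression of identical copies in [14].

Section 2 fixes the model. Section 3 derives the message updates, and Section 4 constructs and analyzes the final measurement. Section 5 applies the results to decoding on trees and to density evolution. Section 6 proves the limits.

## 2 Background

### 2.1 Notation

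The group $\mathcal G$ is written additively and has order $q\ge2$. Its dual $\widehat{\mathcal G}$ is written multiplicatively. Let $\mathcal P\subset\mathbb R^q$ be the simplex of distributions on $\widehat{\mathcal G}$, with normalized Lebesgue measure $d\mu$. We write $u$ for the uniform distribution, $\iota$ for the point mass at the trivial character, and $*$ for convolution. For $0\le\delta\le1$, set
$$\mu^{(\delta)}=(1-\delta)\mu+\delta u=\mu*\iota^{(\delta)}.$$

For vectors, $|h|$ is the Euclidean norm and $h\cdot y=\sum_\chi h_\chi y_\chi$. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. The Powers–Størmer inequality [15] states that
$$\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1\qquad(A,B\ge0).\tag{1}$$

### 2.2 Group-Covariant PSCs

Following [5], the canonical PSC with normalized eigen list $\mu\in\mathcal P$ maps $g$ to $U_g|\psi^\mu\rangle$, where
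$$|\psi^\mu\rangle=\sum_\chi\sqrt{\mu_\chi}\,|\chi\rangle,\qquad U_g|\chi\rangle=\chi(g)|\chi\rangle .$$
The receiver knows the basis $\{|\chi\rangle\}$, including its phases. The overlaps are $\gamma_g=\sum_\chi\mu_\chi\chi(g)$.

We call $\mu$ *regular* if every $\mu_\chi$ and every $\gamma_g$ is nonzero. The regular lists form an open subset of $\mathcal P$ of full measure.

### 2.3 Decoding Problems and Gram Matrices

A *decoding problem* consists of a nonempty code $\mathcal C\subseteq\mathcal G^n$ and a function $f$ on $\mathcal C$. A uniformly random codeword $x$ is sent. The receiver obtains $U_x|\psi^\mu\rangle^{\otimes n}$, where $U_x=\bigotimes_iU_{x_i}$, and must guess $f(x)$. Let $P^*(\mu)$ be the least error probability when $\mu$ is known. *Block decoding* is the case $f(x)=x$.

**Lemma 1.** For $\mu,w\in\mathcal P$, we have $P^*(\mu*w)\le P^*(\mu)$. In particular, $P^*(\mu^{(\delta)})$ is nonincreasing in $\delta$.

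*Proof.* By the equality-factor rule of [5], the channel with list $\mu*w$ is isometrically equivalent to $g\mapsto U_g|\psi^\mu\rangle\otimes U_g|\psi^w\rangle$. The receiver may discard the second factor. ∎

For a unit vector $\xi$, define the density matrix
$$\Gamma[\xi]_{x,x'}=|\mathcal C|^{-1}\langle\xi|U_{x'-x}|\xi\rangle,\qquad x,x'\in\mathcal C,$$
and put $\Gamma^\mu=\Gamma[(\psi^\mu)^{\otimes n}]$. Let $\mathcal D$ be the pinching that erases the entries with $f(x)\ne f(x')$.

**Lemma 2.** $\|\Gamma^\mu-\mathcal D\Gamma^\mu\|_1\le4\sqrt{P^*(\mu)}$.

*Proof.* Dilate an optimal measurement to orthogonal projections $E_v$. Let $A$ have as columns the embedded vectors $|\mathcal C|^{-1/2}U_x|\psi^\mu\rangle^{\otimes n}$. Obtain $A'$ by applying $E_{f(x)}$ to column $x$. Then
$$A^\dagger A=\Gamma^\mu,\qquad\|A-A'\|_2^2=P^*,\qquad\|A'\|_2\le\|A\|_2=1.$$
Hence $\|\Gamma^\mu-A'^\dagger A'\|_1\le2\sqrt{P^*}$. The claim follows because $\mathcal D$ fixes $A'^\dagger A'$ and contracts the trace norm. ∎

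### 2.4 Types and Syndromes

The type $t(k)\in\mathbb N_0^q$ of a string $k\in\widehat{\mathcal G}^n$ counts the occurrences of each character. Let $N(t)$ be the number of strings of type $t$, and let $|t\rangle$ be their normalized uniform superposition. Write $\mu^t=\prod_\chi\mu_\chi^{t_\chi}$ and $P_\mu(t)=N(t)\mu^t$. Since $U_x$ preserves types,
$$|\psi^\mu\rangle^{\otimes n}=\sum_t\sqrt{P_\mu(t)}\,|t\rangle,\qquad\Gamma^\mu=\sum_tP_\mu(t)\Gamma_t,\qquad\Gamma_t:=\Gamma[|t\rangle].\tag{2}$$

Put $X_t=(t-n\mu)/\sqrt n$ and $M(h)=\sum_tP_\mu(t)e^{h\cdot X_t}$. Let $\mu[\theta]$ be the distribution proportional to $\mu_\chi e^{\theta_\chi}$. For real $h$, Jensen's inequality, Hoeffding's lemma and direct substitution give
$$1\le M(h)\le e^{|h|^2/4},\qquad P_\mu(t)e^{h\cdot X_t}=M(h)P_{\mu[h/\sqrt n]}(t).\tag{3}$$

A *group code* is a subgroup $\mathcal C\le\mathcal G^n$. The *syndrome* $s\in\widehat{\mathcal C}$ of $k$ is the restriction of $k(x)=\prod_ik_i(x_i)$ to $\mathcal C$. Let $P_\mu(s)$ be its law when $k\sim\mu^{\otimes n}$. The conditional law $P(s|t)$ does not depend on $\mu$. In the basis $|s\rangle=|\mathcal C|^{-1/2}\sum_x\overline{s(x)}|x\rangle$, we have $\Gamma_t=\sum_sP(s|t)|s\rangle\langle s|$.

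The pretty good measurement (PGM) is optimal for block decoding of a group code [16]. Its success probability is [5]
$$1-P^*(\mu)=\beta(\mu)^2,\qquad\beta(\mu)=\sum_sb_\mu(s),\qquad b_\mu(s)=\sqrt{P_\mu(s)/|\mathcal C|}.\tag{4}$$

## 3 Blind Message Passing on Factor Graphs

In this section, we replace each entry of an eigen list by a polynomial in the unknown $\mu$. The message keeps a quantum register that indexes the monomials.

### 3.1 Local Operations

Consider a rooted tree whose $n$ leaves are the transmitted symbols and whose edges carry variables in finite abelian groups. We use three operations, directed toward the root.

- A **join** combines variables in $S_1$ and $S_2$ into a pair in $S_1\times S_2$.
- A **pull-back** along a homomorphism $\phi:S'\to S$ has outgoing variable $g'$ and incoming variable $\phi(g')$.
- A **push-forward** along a surjective homomorphism $\phi:S\to S'$ has outgoing variable $g'$ and an incoming variable uniform on $\phi^{-1}(g')$.

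An equality factor is a join followed by a pull-back along the diagonal. A check factor is a join followed by a push-forward along addition. The homomorphism, marginalization and automorphism factors of [5] are push-forwards.

Given the variable $g$ on an edge, these rules generate a random word $x$ on the $m$ leaves below it. If the root variable is uniform, the full word is uniform on a group code.

### 3.2 Polynomial Eigen Lists

On an edge with group $S$, we assign to each $k\in\widehat{\mathcal G}^m$ a herald $\eta_k$ and a character $\chi_k\in\widehat S$. At a leaf, the herald is empty and $\chi_k=k$. The other labels are defined by Table 1.

Let $N_\eta(\chi,t)$ count the strings with labels $(\eta,\chi)$ and type $t$. The *polynomial eigen list* is $\Lambda_{\eta,\chi}(\mu)=\sum_tN_\eta(\chi,t)\mu^t$.

| Operation | New labels | New polynomial |
|---|---|---|
| Join | $(\eta_1,\eta_2)$ and $(\chi_1,\chi_2)$ | $\Lambda^{(1)}_{\eta_1,\chi_1}\Lambda^{(2)}_{\eta_2,\chi_2}$ |
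| Pull-back | $\eta$ and $\chi'=\chi\circ\phi$ | $\sum_{\chi:\,\chi\circ\phi=\chi'}\Lambda_{\eta,\chi}$ |
| Push-forward | $(\eta,\tau)$ and $\chi'$, where $\chi=\tau\,(\chi'\circ\phi)$ | $\Lambda_{\eta,\chi}$ |

*Table 1. Blind updates. Here $\tau$ ranges over fixed coset representatives of $\{\chi'\circ\phi\}$ in $\widehat S$. Evaluating at $\mu$ and normalizing recovers the rules of [5].*

**Lemma 3.** On every edge,
$$\mathbb E\big[k(x)\overline{k'(x)}\,\big|\,g\big]=\mathbf 1\{\eta_k=\eta_{k'}\}\,\chi_k(g)\overline{\chi_{k'}(g)}.\tag{5}$$

*Proof.* The identity holds at a leaf. At a join, the two subwords are conditionally independent, so the identities multiply. At a pull-back, substitute $g=\phi(g')$. At a push-forward, average over a coset of $\ker\phi$. The average vanishes unless the two characters agree on $\ker\phi$, that is, unless they have the same $\tau$. In that case $\tau$ cancels. ∎

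### 3.3 Closure on Tree Factor Graphs

When $N_\eta(\chi,t)>0$, let $|\eta,\chi,t\rangle$ be the normalized uniform superposition of the strings that it counts.

**Theorem 4 (Closure of blind message passing).** Let $|\xi\rangle=\sum_k\xi(t(k))|k\rangle$ be any vector whose amplitudes depend only on the type. There are local unitaries, controlled by the heralds and independent of $\xi$, that convert every codeword state $U_x|\xi\rangle$ into its coordinates in the root basis $\{|\eta,\chi,t\rangle\}$.

On an edge with group $S$ and $m$ leaves, the message consists of the herald and a register of dimension at most $|S|(m+1)^{q-1}$. Given the root variable $g$, the root message is
$$\sum_\eta|\varphi_{\eta,g}\rangle\langle\varphi_{\eta,g}|,\qquad|\varphi_{\eta,g}\rangle=\sum_{\chi,t}\sqrt{N_\eta(\chi,t)}\,\xi(t)\,\chi(g)\,|\eta,\chi,t\rangle.\tag{6}$$

*Proof.* If $k$ and $k'$ have the same labels, the expectation in (5) equals one. Thus $k(x)=k'(x)$ for every possible subword $x$. Moreover, $\xi$ depends on a substring only through its type. The part of $U_x|\xi\rangle$ below any edge is therefore supported on the span of that edge's vectors $|\eta,\chi,t\rangle$.

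At a join, these vectors satisfy
$$|\eta,\chi,t\rangle=\sum_{t_1+t_2=t}\sqrt{\frac{N^{(1)}_{\eta_1}(\chi_1,t_1)N^{(2)}_{\eta_2}(\chi_2,t_2)}{N_\eta(\chi,t)}}\;|\eta_1,\chi_1,t_1\rangle|\eta_2,\chi_2,t_2\rangle .$$
At a pull-back, they satisfy
$$|\eta,\chi',t\rangle=\sum_{\chi\circ\phi=\chi'}\sqrt{\frac{N_\eta(\chi,t)}{N'_\eta(\chi',t)}}\;|\eta,\chi,t\rangle .$$
A push-forward only relabels them.

Each formula defines an isometry from the outgoing label registers to the incoming ones, with coefficients determined by the graph. Apply a unitary extension of its inverse. There are at most $(m+1)^{q-1}$ types, which gives the dimension bound. Finally, (6) follows by applying (5) to each matrix entry. ∎

## 4 The Blind Measurement

It remains to make a decision without knowing $\mu$. We construct this measurement for an arbitrary decoding problem and return to trees in Section 5.

Fix a compact set $\Omega$ of regular lists and let $\mu\in\Omega$. Positive constants may change from line to line and depend only on $\mathcal G$ and $\Omega$. The decoder does not depend on $\Omega$.

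### 4.1 Construction

For $\nu\in\mathbb R^q$, put $y_t=(t-n\nu)/\sqrt n$. The decoder has two steps.

1. Perform the measurement with outcome $\nu$ whose Kraus operator multiplies strings of type $t$ by
$$m_\nu(t)=(2n/\pi)^{q/4}e^{-|y_t|^2}.$$
2. If all entries of $\nu$ are positive, apply the PGM for the family $\{U_x\sigma_\nu U_x^\dagger\}_{x\in\mathcal C}$, where
$$\sigma_\nu=\sum_{t,t'}a_ta_{t'}e^{y_t\cdot y_{t'}}|t\rangle\langle t'|,\qquad a_t=e^{-|y_t|^2}\sqrt{N(t)\nu^t}.$$
On outcome $\hat x$, output $f(\hat x)$.

For other $\nu$, and outside the support of the PGM, use a fixed codeword as $\hat x$. Denote the error probability by $P_{\rm bl}(\mu)$.

The first step commutes with every $U_x$. Its outcome is distributed as $t/n$, with $t\sim P_\mu$, plus independent Gaussian noise of covariance $\mathbb I/(4n)$.

For the analysis, let $z(y)=\sum_jy^j(j!)^{-1/2}|j\rangle\in\ell^2(\mathbb N_0^q)$, in multi-index notation, so that $\langle z(y)|z(y')\rangle=e^{\bar y\cdot y'}$. For positive $\nu$, define
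$$h_0=\tfrac{\sqrt n}{2}\log(\mu/\nu),\qquad z_0=z(h_0),\qquad K(y)=(2n/\pi)^{q/2}e^{-2y\cdot y-2h_0\cdot y}|z(y)\rangle\langle z(\bar y)|,$$
where the logarithm and the quotient are taken entrywise.

**Lemma 5.** For positive $\nu$, the joint density of $(x,\nu,\hat x)$ is
$$\big\|(\langle\hat x|\otimes\mathbb I)\,\Theta^{1/2}(|x\rangle\otimes z_0)\big\|^2,\qquad\Theta=\sum_tP_\mu(t)\,\Gamma_t\otimes K(y_t).\tag{7}$$

*Proof.* Put
$$B=\sum_tm_\nu(t)\sqrt{P_\mu(t)}\,e^{-h_0\cdot y_t}|t\rangle\langle z(y_t)|.$$
As a function of $t$, the factor $e^{-h_0\cdot y_t}$ is proportional to $(\nu/\mu)^{t/2}$. Hence $BB^\dagger$ is a positive multiple of $\sigma_\nu$ and defines the same PGM. Also, $U_xBz_0$ is the unnormalized received state after the first step.

Let $A=|\mathcal C|^{-1/2}\sum_x\langle x|\otimes U_xB$. Then $A^\dagger A=\Theta$. If $A=V\Theta^{1/2}$ is the polar decomposition, the PGM elements are $V(|\hat x\rangle\langle\hat x|\otimes\mathbb I)V^\dagger$. Evaluating them on $A(|x\rangle\otimes z_0)$ gives (7). ∎

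### 4.2 An Open Set of Better Channels

The next lemma is where the absence of orthogonal outputs is essential.

**Lemma 6.** There are constants $r>0$, $R\ge1$ and $0<\delta_0\le1/2$ with the following property. For every $\mu\in\Omega$, there is a cube $Q\subset[-R,R]^q$ of side $2r$ such that, for $0<\delta\le\delta_0$ and $\theta\in\delta Q$,
$$\mu[\theta]=\mu*w,\qquad\mu^{(2\delta)}=\mu[\theta]*w'$$
for some $w,w'\in\mathcal P$. Moreover, $w$ has mass at least $1-2\delta$ at the trivial character.

*Proof.* Let $v_\chi=u_\chi/\mu_\chi-1$ and $Q=v+[-r,r]^q$, with $r\le1$. Since $v$ has mean zero under $\mu$, Taylor expansion gives
$$\mu[\theta]=\mu^{(\delta)}+O(\delta r+\delta^2).$$

The eigenvalues of convolution by $\mu$ are the overlaps $\gamma_g$, so its inverse is uniformly bounded on $\Omega$. The first equation therefore has a real solution
$$w=\iota^{(\delta)}+O(\delta r+\delta^2).$$
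The convolution inverse of $w$ is $\iota-(w-\iota)+O(\delta^2)$. Convolving it with $\iota^{(2\delta)}$ gives a real solution of the second equation,
$$w'=\iota^{(\delta)}+O(\delta r+\delta^2).$$

Both solutions have total mass one. Every entry of $\iota^{(\delta)}$ is at least $\delta/q$, and its entry at the trivial character is at least $1-\delta$. Small enough $r$ and $\delta_0$ give all the claims. ∎

### 4.3 Extrapolation

We now pass from estimates on these better channels to estimates on sums of the form appearing in (7).

**Lemma 7.** Let $Z_t$ be matrices of a common size and let $F(h)=\sum_tP_\mu(t)e^{h\cdot X_t}Z_t$. Let $c_1\ge1$, $0<\delta_1\le\delta_0$ and $e^{-c_1n\delta_1^2}\le\varepsilon\le1$. Suppose that

- (i) $\|F(h)\|_1\le c_1e^{c_1|\operatorname{Re}h|^2}$ for all $h\in\mathbb C^q$;
- (ii) $\|F(h)\|_1\le c_1\varepsilon e^{c_1|h|^2}$ for $h\in\rho Q$, whenever $0<\rho\le\delta_1\sqrt n$.

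Then there is a set $\mathcal N$ of positive outcomes such that
$$\Pr(\nu\notin\mathcal N)\le C\varepsilon^\kappa,\qquad\int_{\mathcal N}\|z_0\|^2\Big\|\sum_tP_\mu(t)Z_t\otimes K(y_t)\Big\|_1d\nu\le C\varepsilon^\kappa.\tag{8}$$
Here $C$ and $\kappa$ depend only on $\mathcal G$, $\Omega$ and $c_1$.

*Proof.* If $\varepsilon=1$, take $\mathcal N$ empty. Assume from now on that $\varepsilon<1$.

*Step 1: imaginary arguments.* We use the following case of the two-constants theorem [17]. There is $\kappa_0=\kappa_0(r,R)>0$ such that a holomorphic function bounded by $1$ on $|\zeta|<2R$, and by $\varepsilon$ on an interval of length $2r$ in $[-R,R]$, is bounded by $\varepsilon^{\kappa_0}$ on $|\zeta|\le R$. Applying linear functionals extends this statement to functions with values in a normed space.

Let $\rho^2=c\log(1/\varepsilon)$ with $c\le1/c_1$, so that $\rho\le\delta_1\sqrt n$. The function $h\mapsto F(\rho h)$ is bounded by $L=c_1e^{4c_1qR^2\rho^2}$ on the polydisc of radius $2R$, and by $\varepsilon L$ on $Q$. Applying the stated fact to one coordinate at a time gives
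$$\|F(i\omega)\|_1\le\varepsilon^{\kappa_0^q}L\qquad(\omega\in\mathbb R^q,\ |\omega|\le\rho).$$
For $|\omega|>\rho$, use (i). If $c$ is a small enough constant, then
$$J:=\int_{\mathbb R^q}e^{-|\omega|^2/12}\|F(i\omega)\|_1\,d\omega\le C\big(\varepsilon^{\kappa_0^q}L+e^{-\rho^2/24}\big)\le C\varepsilon^{\kappa_1}$$
for some $\kappa_1>0$.

*Step 2: the kernel.* The function $K$ is entire. For real $a$ and $b$,
$$\|K(a+ib)\|_1=(2n/\pi)^{q/2}e^{-|a|^2+3|b|^2-2h_0\cdot a}.$$
Write $K(y)=\int\widehat K(\omega)e^{i\omega\cdot y}d\omega$. Shifting the contour in the integral for $\widehat K(\omega)$ to $b=-\omega/6$ gives
$$\|\widehat K(\omega)\|_1\le Cn^{q/2}e^{|h_0|^2}e^{-|\omega|^2/12}.$$
The difference $y_t-X_t$ is real and independent of $t$, and $\|z_0\|^2=e^{|h_0|^2}$. The integrand in (8) is therefore at most $Cn^{q/2}e^{2|h_0|^2}J$.

*Step 3: the outcomes.* Let $\mathcal N=\{\nu:|\nu-\mu|\le\lambda/\sqrt n\}$ with $\lambda^2=c'\log(1/\varepsilon)$. Since $\log(1/\varepsilon)\le c_1n$, a small constant $c'$ ensures that $\nu_\chi\ge\mu_\chi/2$ on $\mathcal N$. Hence $|h_0|\le C\lambda$ there.

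The volume of $\mathcal N$ is at most $C\lambda^qn^{-q/2}$, so the integral in (8) is at most $Ce^{C\lambda^2}\varepsilon^{\kappa_1}$. By (3), the vector $\sqrt n(\nu-\mu)$ is sub-Gaussian, so $\Pr(\nu\notin\mathcal N)\le Ce^{-\lambda^2/C}$. Decreasing $c'$ if necessary proves both bounds. ∎

### 4.4 Stability of the Syndrome Distribution

Lemma 2 supplies hypothesis (ii) when $P^*$ is small. For group codes, it is enough that $P^*$ changes little when the channel improves.

**Lemma 8.** Let $\mathcal C$ be a group code and let $\mu$ have full support. Suppose that $\mu'=\mu*w$ and $\mu^{(\delta)}=\mu'*w'$, where $w,w'\in\mathcal P$ and $w$ has mass at least $1-\delta$ at the trivial character. Then
$$\sum_s|b_{\mu'}(s)-b_\mu(s)|\le4\sqrt D,\qquad D=\beta(\mu^{(\delta)})-\beta(\mu).$$

*Proof.* Write $b=b_\mu$. Choose a random set $I$ containing each coordinate independently with probability $\delta$. Let $H_I$ be the subgroup of syndromes of strings that are trivial outside $I$. Let $b_I(s)$ be the root mean square of $b$ on the coset $sH_I$.

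Replacing the entries in $I$ by uniform characters turns $\mu^{\otimes n}$ into $(\mu^{(\delta)})^{\otimes n}$. Thus $b_{\mu^{(\delta)}}=(\mathbb E\,b_I^2)^{1/2}\ge\mathbb E\,b_I$. Summing coset by coset gives $\sum_sb^2/b_I=\sum_sb_I$, so
$$\mathbb E\sum_s\frac{(b_I-b)^2}{b_I}=2\,\mathbb E\sum_s(b_I-b)\le2D.$$
Since $\sum_sb_I\le1$, the Cauchy–Schwarz inequality yields $\mathbb E\sum_s|b_I-b|\le\sqrt{2D}$.

A string with law $w^{\otimes n}$ can be coupled with $I$ so that it is trivial outside $I$. Let $d\in H_I$ be its syndrome, and put $\bar b(s)=\mathbb E\,b(sd^{-1})$. Because $b_I$ is invariant under $d$,
$$\sum_s|\bar b-b|\le2\sqrt{2D}.$$

Finally, $b_{\mu'}(s)=(\mathbb E\,b(sd^{-1})^2)^{1/2}\ge\bar b(s)$. By Lemma 1 and (4),
$$\sum_s|b_{\mu'}-\bar b|=\beta(\mu')-\beta(\mu)\le D.$$
The sum of the two bounds is at most $4\sqrt D$. ∎

### 4.5 Error Probability of the Blind Decoder

**Theorem 9.** For every finite abelian group $\mathcal G$ and compact set $\Omega$ of regular eigen lists, there are $C<\infty$ and $\kappa\in(0,1]$ such that the following statements hold for every $n$.

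**(a)** For every code $\mathcal C\subseteq\mathcal G^n$, every function $f$ and every $\mu\in\Omega$,
$$P_{\rm bl}(\mu)\le C\,P^*(\mu)^\kappa.$$

**(b)** For block decoding of every group code, every $\mu\in\Omega$ and every $0<\delta\le1$,
$$P_{\rm bl}(\mu)-P^*(\mu)\le C\big(P^*(\mu)-P^*(\mu^{(\delta)})\big)^\kappa+Ce^{-\kappa n\delta^2}.$$

**(c)** For block decoding of every group code, $\int_\Omega(P_{\rm bl}-P^*)\,d\mu\le Cn^{-\kappa/3}$. Consequently,
$$\lim_{n\to\infty}\ \max_{\mathcal C\le\mathcal G^n}\ \int_{\mathcal P}(P_{\rm bl}-P^*)\,d\mu=0.$$

*Proof.* **(a)** If $f$ is constant, both errors vanish. Otherwise, the Helstrom bound for two codewords with different values of $f$ gives
$$P^*(\mu)\ge\tfrac12q^{-n}\min_g|\gamma_g|^{2n}\ge e^{-Cn}.$$

Apply Lemma 7 with $Z_t=\Gamma_t-\mathcal D\Gamma_t$, $\varepsilon=\sqrt{P^*(\mu)}$, $\delta_1=\delta_0$ and a large constant $c_1$. Hypothesis (i) follows from (3) and $\|Z_t\|_1\le2$. For $h$ as in (ii), let $\mu'=\mu[h/\sqrt n]$. Equations (2) and (3), together with Lemmas 2, 6 and 1, give
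$$\|F(h)\|_1=M(h)\|\Gamma^{\mu'}-\mathcal D\Gamma^{\mu'}\|_1\le4M(h)\sqrt{P^*(\mu')}\le4M(h)\varepsilon.$$
This is hypothesis (ii).

Let $\mathcal D$ act on the first tensor factor of $\Theta$. The operator $(\mathcal D\Theta)^{1/2}$ has no entries between codewords with different values of $f$. By (7) and (1), the density of errors at $\nu$ is therefore at most
$$\|z_0\|^2\,\|\Theta^{1/2}-(\mathcal D\Theta)^{1/2}\|_2^2\le\|z_0\|^2\,\|\Theta-\mathcal D\Theta\|_1.$$
The right side is the integrand in (8). Counting every $\nu\notin\mathcal N$ as an error proves (a).

**(b)** Write $b=b_\mu$ and $\Delta=P^*(\mu)-P^*(\mu^{(\delta)})$. Take
$$Z_t=\sum_sb(s)\Big(\frac{P(s|t)}{P_\mu(s)}-1\Big)|s\rangle\langle s|.$$
Then $F(h)$ is diagonal, with entries $b(s)\big(\mathbb E[e^{h\cdot X_t}|s]-M(h)\big)$. For any nonnegative function $\alpha$, the Cauchy–Schwarz inequality gives
$$\sum_sb(s)\alpha(s)\le\Big(\sum_sP_\mu(s)\alpha(s)^2\Big)^{1/2}.\tag{9}$$
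Hence $\|F(h)\|_1\le M(2\operatorname{Re}h)^{1/2}+M(\operatorname{Re}h)$, which implies (i).

Set $\delta_1=\delta_0\delta$, so that $2\delta_1\le\delta$. For $h$ as in (ii), put $\mu'=\mu[h/\sqrt n]$ and $\ell=b_{\mu'}/b$. By (3), we have $\mathbb E[e^{h\cdot X_t}|s]=M(h)\ell(s)^2$. Lemmas 6, 8 and 1 give
$$\sum_sb\,|\ell-1|\le4\big(\beta(\mu^{(\delta)})-\beta(\mu)\big)^{1/2}\le4\Delta^{1/4}.$$
Jensen's inequality gives $\sum_sP_\mu(s)\ell(s)^6\le M(3h)$. Using (9), we obtain
$$\|F(h)\|_1\le M(h)\Big(\sum_sb\,|\ell-1|\Big)^{1/2}\Big(\sum_sb\,(\ell+1)^3\Big)^{1/2}\le C\Delta^{1/8}e^{C|h|^2}.$$
Thus Lemma 7 applies with $\varepsilon=\max\{\Delta^{1/8},e^{-n\delta^2}\}$ and a constant $c_1\ge\delta_0^{-2}$.

Let $K_s=\mathbb E[K(y_t)|s]$ and $\bar K=\mathbb E\,K(y_t)$. Then $\Theta=\sum_sP_\mu(s)|s\rangle\langle s|\otimes K_s$. By (7), the density of correct decisions at $\nu$ is
$$\Big\|\sum_sb(s)K_s^{1/2}z_0\Big\|^2.$$
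The quantity $\|\bar K^{1/2}z_0\|^2$ is the density of $\nu$. Moreover, (1) and $\sum_sb(s)\le1$ give
$$\Big\|\sum_sb(s)\big(K_s^{1/2}-\bar K^{1/2}\big)z_0\Big\|^2\le\|z_0\|^2\sum_sb(s)\|K_s-\bar K\|_1.$$
The right side is again the integrand in (8). The triangle inequality in $L^2(\mathcal N)$ now yields
$$\sqrt{1-P_{\rm bl}}\ge\beta(\mu)\sqrt{\Pr(\nu\in\mathcal N)}-C\varepsilon^{\kappa/2}.$$
Together with (4) and (8), this proves (b) after decreasing $\kappa$.

**(c)** The map $\mu\mapsto\mu^{(\delta)}$ contracts $\mathcal P$ onto a subset of measure $(1-\delta)^{q-1}\ge1-q\delta$. Since $0\le P^*\le1$, a change of variables gives
$$\int_{\mathcal P}\big(P^*(\mu)-P^*(\mu^{(\delta)})\big)\,d\mu\le q\delta.$$
The integrand is nonnegative by Lemma 1. Integrate (b) over $\Omega$, apply Jensen's inequality and take $\delta=n^{-1/3}$. The limit follows because $\Omega$ can be chosen with measure arbitrarily close to one. ∎

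## 5 Applications to Decoding

We now combine Theorems 4 and 9. Throughout this section, the root variable is a function $f$ of the codeword, such as a code symbol or an information symbol.

### 5.1 Symbol Decoding on Trees

Run the updates of Theorem 4, which apply with $\xi(t)=\sqrt{\mu^t}$. The first step of the blind measurement acts only on the type register at the root.

Summing the PGM elements over $f(x)=g$ gives the PGM for the operators $\mathbb E[U_x\sigma_\nu U_x^\dagger\,|\,g]$. Since $\sigma_\nu$ is supported on the span of the vectors $|t\rangle$, equation (6) shows that these operators are block diagonal in $\eta$. Each block is determined by $\nu$ and the root polynomials $\Lambda_{\eta,\chi}$.

The heralds may therefore be measured as they arise. The result is exactly the decoder of Theorem 9, implemented with at most $\lceil(q-1)\log_2(n+1)\rceil$ additional qubits per message.

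### 5.2 Block Decoding on Trees

For block decoding, keep the heralds coherent, as in [2]. Averaging (5) over $g$ shows that two strings have the same root labels exactly when they have the same syndrome. The root registers thus hold $(s,t)$.

The operator $A$ in Lemma 5 maps $|s\rangle\otimes z$ to $\Pi_sBz$, where $\Pi_s$ projects onto the strings with syndrome $s$. Hence $V^\dagger$ acts on the type register, controlled by $s$, and is determined by $\nu$ and the root polynomials. Applying it and then measuring the syndrome register in the Fourier basis produces $\hat x$.

For bounded edge alphabets, every herald-controlled update acts on a space of dimension polynomial in $n$. We do not analyze finite-precision gate counts here.

### 5.3 Density Evolution

Density evolution in [4], [5] computes $P^*(\mu)$ for the root symbol of a sequence of trees. The constants in Theorem 9(a) do not depend on the tree. Since also $P^*\le P_{\rm bl}$, at every regular list
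$$P_{\rm bl}(\mu)\to0\quad\Longleftrightarrow\quad P^*(\mu)\to0.$$
On regular lists, the success region of density evolution is therefore unchanged when the decoder is not told the channel. Exponential or doubly exponential decay with depth is also preserved, with different constants.

The same equivalence holds for block error along any sequence of codes, including the LDPC codes of [6]. For graphs with cycles, however, we claim only the measurement and not a message-passing implementation.

## 6 Limits of Blind Decoding

The following lemmas apply to every decoder that is independent of $\mu$. The first rules out replacing the power in Theorem 9(a) by a constant factor.

**Lemma 10.** Let $\mathcal G=\mathbb Z_2$ and $\kappa>1/2$. There is a compact set $\Omega$ of regular lists such that, for every $C$ and all large even $n$, no blind decoder for the repetition code has error at most $CP^*(\mu)^\kappa$ throughout $\Omega$.

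*Proof.* Let $|\pm\rangle=(|\chi_0\rangle\pm|\chi_1\rangle)/\sqrt2$, so that $U_1$ exchanges these vectors. Let $\Omega$ consist of the lists with $|\psi^\mu\rangle\propto|+\rangle+a\zeta|-\rangle$ and $1\le\zeta\le2$, where $0<a<1/4$. The overlap is at most $4a$, so $P^*\le(4a)^{2n}$.

Suppose that such a decoder exists, and let $E$ be its measurement element for deciding $1$. The vector polynomial
$$p(\zeta)=E^{1/2}(|+\rangle+a\zeta|-\rangle)^{\otimes n}$$
then satisfies $\|p(\zeta)\|^2\le2C\,2^n(4a)^{2\kappa n}$ on $[1,2]$.

By Bernstein's lemma [17] and Cauchy's estimate, the coefficients of a polynomial of degree at most $n$ are bounded by $c^n$ times its supremum on $[1,2]$, for an absolute constant $c$. Let $|v\rangle$ be the normalized uniform superposition of the strings with $n/2$ minus signs. The coefficient of $\zeta^{n/2}$ gives
$$\|E^{1/2}v\|\le\sqrt{2C}\,\big(\sqrt2\,c\,4^\kappa a^{\kappa-1/2}\big)^n.$$
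The other codeword gives the same bound for $\|(\mathbb I-E)^{1/2}v\|$. For small $a$, both norms tend to zero, although their squares sum to one. ∎

**Lemma 11.** For $\mathcal G=\mathbb Z_2\times\mathbb Z_2$ and every $n$, there are a group code and two lists of full support, both with $P^*=0$, such that no decoder has zero error for both.

*Proof.* Fix $g\ne0$ and take $\mathcal C=\{0,(g,\dots,g)\}$. Order the characters so that their values at $g$ are $(1,1,-1,-1)$. Both $u$ and $\mu=(\frac14,\frac14,\frac38,\frac18)$ have $\gamma_g=0$, so both have $P^*=0$. A common zero-error decoder would require $\langle\psi^u|U_g|\psi^\mu\rangle^n=0$. However,
$$\langle\psi^u|U_g|\psi^\mu\rangle=\frac12-\frac{\sqrt3+1}{\sqrt{32}}>0.\qquad∎$$

**Lemma 12.** For block decoding of the binary single-parity-check codes, every sequence of blind decoders has
$$\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal P}\big(P_{\rm err}(\mu)-P^*(\mu)\big)>0.$$

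*Proof.* Averaging over the code lets us take the measurement to be $\{U_xEU_x^\dagger\}$ without changing its error. Let $|o\rangle=|\psi^u\rangle^{\otimes n}$. The vectors $U_x|o\rangle$ are orthonormal, so $P^*(u)=0$. Let $\Pi$ project onto their span.

Suppose that the claim fails along a subsequence. Then $\langle o|E|o\rangle\to1$. Since $\operatorname{Tr}(\Pi E)=1$ and $0\le E\le\mathbb I$, it follows that, in operator norm,
$$E=|o\rangle\langle o|+(\mathbb I-\Pi)E(\mathbb I-\Pi)+o(1).\tag{10}$$

Now take the list with $\gamma_1=n^{-1/2}$. Each syndrome class consists of a string and its complement, and $\Pi$ symmetrizes amplitudes over this pair. Multiply the amplitudes of $|\psi^\mu\rangle^{\otimes n}$ by $2^{n/2}$ and evaluate them at a uniformly random string. By the central limit theorem, their symmetric and antisymmetric parts converge jointly in law to
$$A_+=e^{-1/4}\cosh(Y/2),\qquad A_-=e^{-1/4}\sinh(Y/2),$$
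where $Y$ is standard normal. Their second moments are bounded, so the expectations below converge as well.

By (4), the optimal success probability tends to $\big(\mathbb E\sqrt{A_+^2+A_-^2}\big)^2$. Applying the same formula to the antisymmetric part, (10) bounds the decoder's limiting success probability by $(\mathbb EA_+)^2+(\mathbb E|A_-|)^2$. The triangle inequality in $\mathbb R^2$ makes the latter strictly smaller, because $|A_-|/A_+$ is not constant. This is a contradiction. ∎

The lists in Lemma 12 approach a list that is not regular. We do not know whether the excess block error can be made to vanish uniformly on every compact set of regular lists, nor what the best exponent $\kappa$ is for a given set.

## Appendix A: Example of a Blind Equality Factor

Let $\mathcal G=\mathbb Z_2$, with characters $\chi_0$ and $\chi_1$. An equality factor on two leaves has the polynomial eigen list
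$$(\mu_0^2+\mu_1^2,\ \ 2\mu_0\mu_1).$$
Combining its message with a third leaf gives
$$(\mu_0^3+3\mu_0\mu_1^2,\ \ 3\mu_0^2\mu_1+\mu_1^3).$$
The outgoing message has one basis vector for each of these four monomials. For instance, the term $3\mu_0^2\mu_1=(2\mu_0\mu_1)\mu_0+(\mu_0^2)\mu_1$ corresponds to
$$|\chi_1,(2,1)\rangle=\sqrt{\tfrac23}\,|\chi_1,(1,1)\rangle|\chi_0\rangle+\sqrt{\tfrac13}\,|\chi_0,(2,0)\rangle|\chi_1\rangle.$$
These coefficients are ratios of counts and do not involve $\mu$. The equality unitary of [5] also merges different monomials that share a character, which is the step that requires the eigen list.
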